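# The Error Tolerance of Off-Policy Policy Gradient: Misspecification, the KL Route, and the Curse of Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Cao, Yuan and Xie (2026) show that KL regularization with a grouped-mean baseline learns from polynomially many off-policy samples without importance weights, provided the policy class contains the optimal policy exactly. We determine how far exactness can be relaxed. Suppose some policy in the class matches every optimal next-token log-probability to within $\varepsilon$, so that its regret over horizon $H$ is only $O(H\varepsilon^2)$. Under constant all-policy coverage, we prove that reaching constant regret takes $\exp(\Theta(H^3\varepsilon^2))$ off-policy rollouts, up to polynomial factors, for $\varepsilon$ up to order $1/H$. Polynomial sample complexity therefore ends at $\varepsilon\asymp H^{-3/2}\sqrt{\log H}$, and the full curse of horizon returns at $\varepsilon\asymp1/H$. The lower bound holds for every learner, even with logged probabilities, exact per-step rewards and arbitrarily large groups. The grouped-mean method matches its regret up to a logarithmic factor, and replacing the within-group variance by the within-group range attains the exponent.

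## 1 Introduction

Post-training a language model on another policy's responses requires some way to handle distribution shift. Cao, Yuan and Xie (2026) identify two. The importance sampling (IS) route reweights whole trajectories, at a variance that can be exponential in the horizon. The KL route uses the fact that the regularized return of the optimal policy is constant across responses to a prompt. Its group-relative policy gradient (GRPG) update has a polynomial guarantee under state-action coverage, even when trajectory weights are exponentially large.

The two routes ask different things of the model. Importance sampling evaluates any policy. The KL route relies on an identity that only the optimal policy $\pi^*$ satisfies, and both finite-sample theorems of Cao et al. assume that $\pi^*$ lies in the class. **How accurately must the model represent $\pi^*$ for off-policy learning to escape the curse of horizon?**

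With on-policy data, a per-token error $\varepsilon\ll H^{-1/2}$ is harmless. A direct analysis of the KL route asks for much more. Under the behavior policy the token errors can add up to $H\varepsilon$, and changing measure costs a further $\sqrt H$.

Both losses look avoidable. A learner with logged probabilities can recenter each token. In regression, sup-norm misspecification need not be amplified by distribution shift at all (Amortila et al., 2024). We show that both losses are nevertheless real.

**Contributions.** Write $\psi(x)=\min\{x,x^2\}$, and let $\beta$ be the KL coefficient.

*(1) A lower bound for every learner.* With $n$ groups of $m$ rollouts, worst-case regret is $\Omega\big(\beta\,\psi(\varepsilon H^{3/2}/\sqrt{\log(nm)})\big)$ until $nm$ is exponential in $H$ (Theorem 1). This is our main result. It uses two policies, binary tokens, deterministic transitions and uniformly random data.

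*(2) Near-optimality of the KL route.* Apart from sampling error, the GRPG solution has regret $O(\beta\,\psi(\varepsilon H^{3/2}))$ (Theorem 2). At polynomial sample sizes, no reweighting or baseline improves this worst case by more than a logarithm.

*(3) The sample-complexity exponent.* Minimizing the within-group range recovers the factor $\sqrt{\log n}$ (Theorem 3). Together with Theorem 1, this gives the following picture for $\beta=1$.

| Per-token error | Regret of the best policy in the class | Rollouts needed for regret $1$ |
|---|---|---|
| $\varepsilon\lesssim H^{-3/2}\sqrt{\log H}$ | $O(H^{-2}\log H)$ | $\mathrm{poly}(H)$ |
| $H^{-3/2}\sqrt{\log H}\ll\varepsilon\ll H^{-1}$ | $o(1/H)$ | $\exp(\Theta(H^3\varepsilon^2))$ |
| $H^{-1}\lesssim\varepsilon\ll H^{-1/2}$ | $o(1)$ | $\exp(\Omega(H))$ |

The closest earlier trade-off is for misspecified linear bandits, where the amplification comes from the dimension (Du et al., 2020; Lattimore et al., 2020). Here it comes from the horizon alone. Appendix A discusses further related work.

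## 2 Preliminaries

### 2.1 Deterministic MDPs and the KL Route

**Setting.** A finite MDP has horizon $H$, prompt distribution $\rho$, deterministic transitions $T_h$ and rewards $r_h^*\in[0,1]$. A Markov policy $\pi$ has trajectory law $\mathbb P^\pi(\cdot|s_1)$ and state-action occupancies $d_h^\pi$. For a reference policy $\pi_{\rm ref}$ with full support, define
$$R^*_{\pi,\beta}(\tau)=R^*(\tau)-\beta\log\frac{\mathbb P^\pi(\tau|s_1)}{\mathbb P^{\pi_{\rm ref}}(\tau|s_1)},\qquad J_\beta(\pi)=\mathbb E_\pi[R^*_{\pi,\beta}],$$
where $R^*$ is the total reward. We write $\mathrm{KL}(\pi\|\pi')$ for the divergence between trajectory laws, averaged over prompts.

The maximizer of $J_\beta$ satisfies $\mathbb P^{\pi^*}\propto\mathbb P^{\pi_{\rm ref}}e^{R^*/\beta}$ for each prompt. Consequently, with $V^*$ the optimal soft value,
$$R^*_{\pi,\beta}(\tau)=V^*(s_1)-\beta\log\frac{\mathbb P^\pi(\tau|s_1)}{\mathbb P^{\pi^*}(\tau|s_1)},\qquad \mathrm{Reg}(\pi):=J_\beta(\pi^*)-J_\beta(\pi)=\beta\,\mathrm{KL}(\pi\|\pi^*).\tag{1}$$

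**Data.** There are $n$ independent prompts, each with $m$ independent rollouts $\tau^{ij}$ from a Markov behavior policy $\mu$. The learner knows $\beta$, $\pi_{\rm ref}$ and a policy class $\Pi$, but not $T$ or $r^*$.

**GRPG.** Let $\mathcal E_{\mu,\rm VM}(\pi)=\mathbb E_{s_1}\mathrm{Var}_\mu(R^*_{\pi,\beta}\mid s_1)$. For $m\ge2$, let $\mathcal E_{D,\rm VM}(\pi)$ be the average of the unbiased within-group sample variances. The GRPG update is proportional to the gradient of $\mathcal E_{D,\rm VM}$. As in Cao et al., the *GRPG solution* is its minimizer over $\Pi$.

### 2.2 Coverage and Misspecification

**Assumption 1 (coverage and boundedness).** Every $\pi\in\Pi$ satisfies $d_h^\pi\le C\,d_h^\mu$ for all $h$, and $|\beta\log(\mathbb P^\pi/\mathbb P^{\pi_{\rm ref}})|\le B$ on all trajectories.

This implies the corresponding assumption of Cao et al. with $C_{\chi^2}\le CH$. We replace their condition $\pi^*\in\Pi$ by the following.

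**Assumption 2 ($\varepsilon$-realizability).** For some $\varepsilon\in[0,1]$, there is $\bar\pi\in\Pi$ with
$$|\log\bar\pi_h(a|s)-\log\pi_h^*(a|s)|\le\varepsilon\qquad\text{for all }h,s,a.$$

Then $\mathrm{Reg}(\bar\pi)\le3\beta H\varepsilon^2$ by Lemma B.1. Throughout, $\lesssim$ hides absolute constants, $\zeta$ is a failure probability, and $\iota=\log(|\Pi|/\zeta)$.

## 3 The Curse of Horizon Under Misspecification

For the lower bound we strengthen the learner. It knows $\mu$ and $\varepsilon$, sees every state and every per-step reward exactly, and may output any policy.

**Theorem 1.** There are absolute constants $c,H_0>0$ with the following property. Let $H\ge H_0$, $\beta\in(0,1]$, $0<\varepsilon\le1/H$ and $2\le nm\le e^{cH}$. There is a class $\Pi$ of two policies over binary tokens, with $\mu=\pi_{\rm ref}$ uniform, such that every learner suffers
$$\mathrm{Reg}(\hat\pi)\ \ge\ c\,\beta\,\psi\!\left(\frac{\varepsilon H^{3/2}}{\sqrt{\log(nm)}}\right)$$
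with probability at least $3/8$ on some deterministic MDP satisfying Assumptions 1 and 2 with $C=8$ and $B=H$.

*Proof sketch.* A hidden phase lies on a circle. In the middle stage of the response, each token turns it by $\pm1/N$. The orientation is the product of the first token and an unknown sign. Reward is the change in a staircase that has two upward steps and one downward step per revolution, each of height $\lambda$.

A good policy uses biased tokens and makes order $H/N$ revolutions. Its first token therefore matters by order $\lambda H/N$. The behavior policy performs a random walk, which meets at most one step except with probability $e^{-\Omega(N^2/H)}$. We make the phase twice as likely to start near the downward step as near either upward step. Reversing the orientation then leaves the law of such a rollout unchanged.

The policy class represents only the linear trend of the staircase. To remove the periodic remainder, we add entry and exit bonuses, each separated from the middle stage by a slow stage. Under a good policy the phase barely moves in the slow stages, so the bonuses cancel the remainder and leave an error of $O(\lambda/H)$ per token. Under $\mu$ the slow stages randomize the phase completely, so the bonuses are independent noise. We take $\lambda\asymp H\varepsilon$ and $N\asymp\sqrt{H\log(nm)}$. The full proof is in Appendix C. ∎

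**Remark.** The proof also works for a one-parameter class that is closed under sequence-level geometric mixtures. It therefore limits the baseline-shift guarantee of Cao et al. (their Theorem 5) as well as their GRPG guarantee.

**Remark.** The policies in $\Pi$ depend only on the position and the first token. The instance can thus be read as ordinary token generation scored by an unknown finite-state verifier, with coverage measured on the verifier's states. It matters that $T$ is unknown, since a learner who knew it could compute the occupancy ratios.

## 4 The KL Route: Near-Optimal Tolerance

GRPG uses neither behavior probabilities nor per-step rewards. It still comes within a logarithm of Theorem 1.

**Theorem 2.** Suppose Assumptions 1 and 2 hold, $\Pi$ is finite and $m\ge2$. With probability at least $1-\zeta$, the GRPG solution satisfies
$$\mathrm{Reg}(\hat\pi)\lesssim\beta\,\psi\!\left(\sqrt{CH}\left(H\varepsilon+\frac{H+B}{\beta}\sqrt{\frac\iota n}\right)\right).$$

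*Proof sketch.* By (1), the regularized return of $\bar\pi$ is within $\beta H\varepsilon$ of $V^*(s_1)$. Hence $\log(\mathbb P^{\hat\pi}/\mathbb P^{\bar\pi})$ has small variance under $\mu$. We apply the change-of-measure argument of Yuan et al. (2025) to the difference of the two occupancies, whose size is controlled by $\mathrm{KL}(\hat\pi\|\bar\pi)$ itself. The full proof is in Appendix D. ∎

**Remark.** For $\varepsilon\le H^{-3/2}$ and constant $C$, the misspecification term is $\beta H^3\varepsilon^2$. This is $H^2$ times the bound on $\mathrm{Reg}(\bar\pi)$. By Theorem 1, a factor of order $H^2/\log(nm)$ is unavoidable.

## 5 Between the Two Routes: Range Minimization

The misspecification term in Theorem 2 does not shrink with more data. The lower bound does, because a large sample contains rare rollouts that travel part of the way toward the target policy. To use those rollouts, we minimize the largest within-group range:
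$$\hat\pi\in\arg\min_{\pi\in\Pi}\ \max_{i}\ \max_{j,j'}\big(R^*_{\pi,\beta}(\tau^{ij})-R^*_{\pi,\beta}(\tau^{ij'})\big).\tag{2}$$
This is Chebyshev regression with a free intercept for each prompt. It needs no knowledge of $\mu$ or $\varepsilon$.

**Theorem 3.** Suppose Assumptions 1 and 2 hold, $\Pi$ is finite, $m\ge2$ and $n\ge e\iota$. Let $t=\min\{H,\log(n/\iota)\}$. With probability at least $1-\zeta$, the policy (2) satisfies
$$\mathrm{Reg}(\hat\pi)\lesssim C\sqrt{\frac Ht}\left(\beta H\varepsilon+B\Big(\frac\iota n\Big)^{1/4}\right).$$

*Proof sketch.* Move the occupancies a fraction $\alpha\asymp\sqrt{t/H}/C$ of the way from $\mu$ to a policy in $\Pi$. The resulting trajectory law is close enough to $\mu$ that the observed range bound still holds with high probability. Expectations of additive functions are linear in occupancies, so extrapolating the rest of the way costs a factor $1/\alpha$. The full proof is in Appendix E. ∎

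**Corollary 4.** Fix $\beta=1$, $C=8$, $B=H$ and $|\Pi|\le e^H$. Let $n^*(H,\varepsilon)$ be the least total number of rollouts, in groups of any size $m\ge2$, with which some learner achieves regret at most $1$ with probability at least $2/3$ on every instance satisfying Assumptions 1 and 2. There is an absolute $c'>0$ such that, for $H\ge H_0$ and $0<\varepsilon\le c'/H$,
$$\exp(c'H^3\varepsilon^2)\ \le\ n^*(H,\varepsilon)\ \le\ \mathrm{poly}(H)\,\exp(H^3\varepsilon^2/c').$$
For $\varepsilon\ge c'/H$, we have $n^*(H,\varepsilon)\ge e^{\Omega(H)}$.

## 6 Conclusion

The KL route avoids exponential importance weights at the price of requiring per-token accuracy of about $H^{-3/2}$. Every off-policy learner faces the same requirement in the worst case. Beyond it, the sample complexity is $\exp(\Theta(H^3\varepsilon^2))$ until it becomes exponential in $H$.

Our bounds match for constant coverage and target regret of order $\beta$ or larger. For smaller targets they differ by a logarithmic factor. We have not determined the best dependence on large $C$.

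## References

- P. Amortila, T. Cao, A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. COLT 2024.
- P. Amortila, N. Jiang, C. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. ICML 2023.
- H. Bai, J. Yao, T. Zhang. Enabling token-wise importance sampling in off-policy RLVR with proximal KL regularization. arXiv:2610.18738, 2026.
- H. Cao, Y. Yuan, T. Xie. Anatomy of off-policy policy gradient: Importance sampling, KL regularization, and baselines. arXiv:2610.25725, 2026.
- S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR 2020.
- D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. COLT 2022.
- G. Harmer, D. Abbott. Losing strategies can win by Parrondo's paradox. Nature, 1999.
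- H. Hong, Z. Wang, Q. Gu, H. Wang. Online KL-regularized reinforcement learning with function approximation under misspecification. arXiv:2606.06053, 2026.
- Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. COLT 2024.
- Z. Jia, A. Rakhlin, T. Xie. Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. ICML 2025.
- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML 2020.
- D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, D. Foster. Computational-statistical tradeoffs at the next-token prediction barrier. COLT 2025.
- Y. Yuan, F. Chen, Z. Jia, A. Rakhlin, T. Xie. Trajectory Bellman residual minimization: A simple value-based method for LLM reasoning. arXiv:2505.15311, 2025.
- Y. Zhang. On KL-regularized policy optimization. arXiv:2610.08963, 2026.
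- H. Zhao, C. Ye, Q. Gu, T. Zhang. Sharp analysis for KL-regularized contextual bandits and RLHF. NeurIPS 2025.

# Appendix

## A Related Work

**Off-policy learning with KL regularization.** Transferring bounds on trajectory sums under state-action coverage is due to Jia et al. (2025) and Yuan et al. (2025). Theorem 2 is a direct extension of the analysis that Cao et al. build on this idea. Its quadratic regime reflects the KL curvature exploited by Zhao et al. (2025). Recent updates use logged probabilities token by token (Bai et al., 2026; Zhang, 2026). Theorem 1 applies to them on a fixed behavior dataset, but not when they refresh the sampler.

**Amplification of misspecification.** In misspecified linear bandits, accuracy $\delta$ can require $\exp(\Omega(d\varepsilon^2/\delta^2))$ queries (Du et al., 2020; Lattimore et al., 2020). Amortila et al. (2023) study approximation factors for linear off-policy value estimation. Amortila et al. (2024) remove amplification when the density ratio of the regression inputs is bounded. In our setting those inputs are trajectories, and only their state-action marginals are covered. Rohatgi et al. (2025) prove horizon amplification in imitation learning for next-token and computationally efficient methods, whereas our bound is information-theoretic. Hong et al. (2026) treat misspecified KL-regularized learning online.

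**Lower-bound constructions.** Hiding latent states behind names that never repeat is a standard device in offline RL (Foster et al., 2022; Jia et al., 2024). Using a nonuniform phase to make a periodic game look fair is reminiscent of Parrondo's games (Harmer and Abbott, 1999).

## B Technical Lemmas

Call $G(\tau)=\sum_hg_h(s_h,a_h)$ *additive*. For $\pi\in\Pi$, the function
$$G_\pi:=\log\frac{\mathbb P^\pi}{\mathbb P^{\bar\pi}}=\frac{R^*_{\bar\pi,\beta}-R^*_{\pi,\beta}}{\beta}$$
is additive and satisfies $|G_\pi|\le2B/\beta$. Since $\mathbb E_{\bar\pi}G_\pi\le0$,
$$\mathrm{KL}(\pi\|\bar\pi)\le\mathbb E_\pi G_\pi-\mathbb E_{\bar\pi}G_\pi.\tag{3}$$

**Lemma B.1.** Under Assumption 2, every policy satisfies $\mathrm{Reg}(\pi)\le2\beta\,\mathrm{KL}(\pi\|\bar\pi)+3\beta H\varepsilon^2$.

*Proof.* Let $Y=\log(\mathbb P^{\bar\pi}/\mathbb P^{\pi^*})$. The Donsker–Varadhan inequality gives
$$\mathrm{KL}(\pi\|\pi^*)=\mathrm{KL}(\pi\|\bar\pi)+\mathbb E_\pi Y\le2\,\mathrm{KL}(\pi\|\bar\pi)+\log\mathbb E_{\bar\pi}e^Y.$$
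At each state, $\sum_a\bar\pi_h(a|s)^2/\pi_h^*(a|s)\le1+(e^\varepsilon-1)^2\le1+3\varepsilon^2$. Summing out the tokens from last to first gives $\mathbb E_{\bar\pi}e^Y\le(1+3\varepsilon^2)^H$. Now apply (1). ∎

**Lemma B.2.** Let $G$ be additive and $\sigma^2=\mathbb E_{s_1}\mathrm{Var}_\mu(G\mid s_1)$. Under Assumption 1, all $\pi,\pi'\in\Pi$ satisfy
$$|\mathbb E_\pi G-\mathbb E_{\pi'}G|\le2\sigma\sqrt{CH\min\{2,\mathrm{KL}(\pi\|\pi')\}}.$$

*Proof.* Let $U_h(s)$ be the expected sum of $g_h,\dots,g_H$ when following $\mu$ from $s$, with $U_{H+1}=0$. Put
$$A_h(s,a)=g_h(s,a)+U_{h+1}(T_h(s,a))-U_h(s).$$
Then $G=U_1(s_1)+\sum_hA_h$. Under $\mu$ the $A_h$ are martingale differences, so $\sum_h\mathbb E_\mu A_h^2=\sigma^2$. By Cauchy–Schwarz and coverage,
$$|\mathbb E_\pi G-\mathbb E_{\pi'}G|^2\le\sigma^2\sum_{h,s,a}\frac{(d_h^\pi-d_h^{\pi'})^2}{d_h^\mu}\le4C\sigma^2\sum_h\sum_{s,a}\Big(\sqrt{d_h^\pi}-\sqrt{d_h^{\pi'}}\Big)^2.$$
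Each inner sum is at most $2$. It is also at most $\mathrm{KL}(d_h^\pi\|d_h^{\pi'})\le\mathrm{KL}(\pi\|\pi')$. ∎

**Lemma B.3.** Under Assumption 1, for each $\pi\in\Pi$ and $\alpha\in(0,1/2]$ there is a Markov policy $\nu$ with $d_h^\nu=(1-\alpha)d_h^\mu+\alpha d_h^\pi$ for all $h$, and
$$\mathbb E_\mu\big[(\mathbb P^\nu/\mathbb P^\mu)^2\,\big|\,s_1\big]\le e^{\alpha^2C^2H}.$$

*Proof.* Let $\nu_h(\cdot|s)$ be the conditional action law of the mixed occupancy. The flow equations are linear, so induction on $h$ shows that $\nu$ has this occupancy.

At a state visited by $\mu$, let $w(a)=d_h^\pi(s,a)/d_h^\mu(s,a)\in[0,C]$, and let $\bar w$ be its mean under $\mu_h(\cdot|s)$. Then
$$\frac{\nu_h(a|s)}{\mu_h(a|s)}=1+\frac{\alpha\,(w(a)-\bar w)}{1-\alpha+\alpha\bar w}.$$
The variance of $w$ is at most $C^2/4$, and the denominator is at least $1/2$. So this ratio has second moment at most $1+\alpha^2C^2$. Summing out the tokens from last to first proves the claim. ∎

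## C Proofs from Section 3

### C.1 The Construction

**Parameters.** Let $L$ be the largest power of two with $6L\le H$, and let $t=\log(20nm)$. For $c$ small and $H_0$ large, $t\le L/72$. Let $N$ be the least power of two with $N^2\ge8Lt$. Then $N\le6\sqrt{Lt}\le L$. Put
$$\lambda=c_1H\varepsilon,\qquad\gamma=\frac{\lambda}{12N},$$
where the absolute constant $c_1\le1/16$ is fixed in Lemma C.2.

Call the multiples of $1/L$ *grid numbers*. In particular, $1/N$ is one. In this appendix, $\lfloor\cdot\rfloor$ rounds down to the grid.

**The staircase.** Fix a smooth nondecreasing function $\Lambda$ that equals $0$ on $(-\infty,-1/2]$ and $1$ on $[1/2,\infty)$. Define
$$F(z)=\Lambda(-z)+\Lambda(z-4)+\Lambda(z-8)-1\qquad(-2\le z\le10),$$
and extend it by $F(z+12)=F(z)+1$. It steps down at $0$ and up at $4$ and $8$. The remainder $\phi(z)=F(z)-z/12$ is smooth and $12$-periodic, with $|\phi|\le2$.

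**The nonuniform phase.** Let $q$ be $12$-periodic, with $q(z)=1+\Lambda(z+2)-\Lambda(z-2)$ on $[-6,6]$. Then $1\le q\le2$, with $q=2$ on $[-3/2,3/2]$ and $q=1$ on $[5/2,19/2]$. Its integral over a period is $16$.

Put $Q(z)=\int_0^zq$ and $g=Q^{-1}$, so that $g(u+16)=g(u)+12$. The map $u\mapsto\lfloor g(u)\rfloor$ sends the grid modulo $16$ to the grid modulo $12$. The preimages of $z$ are the grid numbers in $[Q(z),Q(z+1/L))$. Hence
$$\#\{u:\lfloor g(u)\rfloor=z\}=\begin{cases}2,&|z|\le1,\\ 1,&3\le z\le9,\\ 1\text{ or }2,&\text{otherwise.}\end{cases}\tag{4}$$

**Slow stages.** A slow stage is specified by grid numbers $\omega_0,\dots,\omega_{31}\in[0,48)$, called *speeds* and extended periodically. Define a smooth function $\Theta$ by $\Theta(0)=0$ and, on the block $[iL/8,(i+1)L/8]$,
$$\Theta(y)=\Theta(iL/8)+\omega_i\,\Lambda(8y/L-i-1/2).$$
Then $|\Theta'|\lesssim1/L$ and $|\Theta''|\lesssim1/L^2$.

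Let $x(+1)=-1$ and $x(-1)=2$. A token $a$ acts on a clock $k\in\mathbb Z/4L\mathbb Z$ and a phase $p$ by
$$(k,p)\mapsto\big(k+x(a),\ p+\lfloor\Theta(k+x(a))\rfloor-\lfloor\Theta(k)\rfloor\big).$$
This map is well defined because $\Theta(y+4L)-\Theta(y)$ is a fixed grid number, and it is a bijection. Over a stage that starts at clock $k$ and has $X=\sum_hx(a_h)$, the phase moves by
$$\lfloor\Theta(k+X)\rfloor-\lfloor\Theta(k)\rfloor.\tag{5}$$

**The MDP.** There is one prompt, the tokens are $\pm1$, and $v\in\{\pm1\}$ is an unknown sign. A response has the following parts.

| Part | Length | Effect |
|---|---|---|
| Choice | $1$ | Sets $b=a_1$. |
| Tag | $L$ | Is stored in the state. |
| Selector | $\log_2(64L^2)$ | Selects a clock and a grid phase $u_{\rm in}$ modulo $16$. |
| Stage 1 | $L$ | A slow stage takes $u_{\rm in}$ to $u_0$. The phase then becomes $z_0=\lfloor g(u_0)\rfloor$ modulo $12$. |
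| Stage 2 | $L$ | Token $a$ maps $z$ to $z+vba/N$. The clock is unchanged. The last phase is $z_L$. |
| Stage 3 | $L$ | A slow stage takes $z_L$ to $z_{\rm out}$. |
| Padding | the rest | Uses a single state per step. |

Before Stage 1, the state is the token prefix. During the stages, it consists of the position, $b$, the tag, and a *name*. The name is the pair (clock, phase) plus a *pad* in the same finite group. The selector spells the first name, so it determines the initial pair bijectively.

We draw the pads independently and uniformly for each position and tag. We draw the speeds independently and uniformly for each slow stage and tag. Each outcome of these draws, together with $v$, fixes a deterministic MDP.

The reward at step $h$ is
$$r_h^*=\beta\Big(\tfrac18+(\log2)\,\mathbf 1\{a_h=+1\text{ and }h\text{ is in a stage}\}+\lambda\cdot\text{bonus}_h\Big).$$
The bonus is zero except in three places:

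- On the last selector token it is $\phi(g(u_{\rm in}))$.
- On each token of Stage 2 it is $F(z+vba/N)-F(z)$.
- On the last token of Stage 3 it is $-\phi(z_{\rm out})$.

Each bonus has magnitude at most $2$ and $\lambda\le1/16$, so $r_h^*\in[0,1]$.

Let $n_+$ count the tokens $+1$ in the three stages, and let $S_j$ be the sum of the first $j$ tokens of Stage 2. Telescoping and using $F(z)=z/12+\phi(z)$ gives
$$R^*/\beta=H/8+n_+\log2+vb\gamma S_L+W_1+W_3,\tag{6}$$
where
$$W_1=\lambda\big[\phi(g(u_{\rm in}))-\phi(z_0)\big],\qquad W_3=\lambda\big[\phi(z_L)-\phi(z_{\rm out})\big].$$

**The policies.** For $\theta\in[-1,1]$, define
$$\mathbb P^{\pi_\theta}(\tau)\propto2^{n_+}\exp(\theta b\gamma S_L),\qquad\Pi=\{\pi_{-1},\pi_{+1}\}.$$
Given $b$, the tokens are independent, so these are Markov policies. They are uniform on the tag, selector and padding. In the slow stages they play $+1$ with probability $2/3$. The class does not depend on $v$, the pads or the speeds. The whole family $\{\pi_\theta\}$ is closed under geometric mixtures.

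### C.2 Verifying the Assumptions

Both lemmas below hold for every choice of $v$, pads and speeds.

**Lemma C.1.** Every $\pi_\theta$ satisfies Assumption 1 with $C=8$ and $B=H$.

*Proof.* The exponent defining $\mathbb P^{\pi_\theta}$ has oscillation at most $3L\log2+2\gamma L\le H$. This bounds the log-ratio to the uniform law.

For coverage, consider a position in one of the stages. Condition on $b$, the tag and all earlier stage tokens. Under both $\mu$ and $\pi_\theta$, the selector remains uniform. The current pair (clock, phase) is obtained from it by bijections and at most one application of the map in (4). So every pair has conditional probability between $1/(64L^2)$ and $2/(64L^2)$.

These bounds survive averaging over the earlier stage tokens. The pair therefore contributes a factor of at most $2$ to the occupancy ratio. The choice $b$ and the current token each contribute at most $2$. Outside the stages, the ratio is at most $2$. ∎

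**Lemma C.2.** For a small enough absolute constant $c_1$, Assumption 2 holds with $\bar\pi=\pi_v$.

*Proof.* Fix the state at the start of Stage 1, with clock $k$. Rounding moves a phase by $O(1/L)$. By (5), $W_1=\lambda f(X)+O(\lambda/L)$, where
$$f(y)=\phi(g(u_{\rm in}))-\phi\big(g(u_{\rm in}+\Theta(k+y)-\Theta(k))\big).$$
Here $f(0)=0$, $|f|\le4$, $|f'|\lesssim1/L$ and $|f''|\lesssim1/L^2$. The same representation holds for $W_3$, with $z_L$ in place of $u_{\rm in}$ and without $g$. Two facts follow for $i\in\{1,3\}$, uniformly in the starting state.

(a) Flipping one token of Stage $i$ changes $X$ by $3$, so it changes $W_i$ by $O(\lambda/L)$.

(b) Under $\pi_v$ we have $\mathbb EX=0$ and $\mathbb EX^2=2L$. Taylor's theorem gives $e^{\lambda f(X)}=1+\lambda f'(0)X+O(\lambda X^2/L^2)$. Hence
$$\mathbb E_{\pi_v}\big[e^{W_i}\,\big|\,\text{state at the start of Stage }i\big]=e^{O(\lambda/L)}.$$

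By (6), $\mathbb P^{\pi^*}\propto\mathbb P^{\pi_v}e^{W_1+W_3}$. For a prefix $y$, put $Z(y)=\mathbb E_{\pi_v}[e^{W_1+W_3}\mid y]$. Then
$$\frac{\pi^*(a|y)}{\pi_v(a|y)}=\frac{Z(y,a)}{Z(y)}.$$
Since $Z(y)$ is an average of $Z(y,+1)$ and $Z(y,-1)$, it suffices to show that the ratio of these two values is $e^{O(\lambda/L)}$. There are five cases for the position of $a$.

- **Before Stage 1.** Both values are $e^{O(\lambda/L)}$, by applying (b) twice.
- **In Stage 1.** By (b), $Z(y,a)=e^{O(\lambda/L)}\,\mathbb E_{\pi_v}[e^{W_1}\mid y,a]$. Use the same later tokens for both values of $a$, and apply (a).
- **In Stage 2.** The value $W_1$ is already fixed, and both values equal $e^{W_1+O(\lambda/L)}$ by (b).
- **In Stage 3.** Use the same later tokens for both values of $a$, and apply (a).
- **In the padding.** The two values are equal.

Every state is reached by some prefix. The log-probability error is therefore $O(\lambda/L)=O(c_1\varepsilon)$ everywhere, because $L>H/12$. ∎

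### C.3 The Data Hide the Sign

Call the tokens of a dataset *regular* if:

- all $nm$ tags are distinct;
- every slow stage has $X\ge L/4$;
- every rollout has $\max_j|S_j|\le N/2$.

Under $\mu$, the tokens are uniform whatever the MDP is, and $\mathbb E_\mu x(a)=1/2$. A union bound, Hoeffding's inequality and its maximal form give
$$\Pr(\text{not regular})\le(nm)^22^{-L}+2nm\,e^{-L/72}+2nm\,e^{-N^2/(8L)}\le\frac14.\tag{7}$$

**Lemma C.3.** Condition on any regular tokens. Over the random pads and speeds, the joint law of all observed states and rewards is the same for $v=+1$ and $v=-1$.

*Proof.* Distinct tags use independent pads and speeds, so it suffices to consider one rollout. Its first name is the selector, and the first pad makes the initial pair (clock, phase) uniform. Every later name has a fresh pad. These later names are therefore uniform and independent of one another and of the rewards. It remains to compare the bonuses.

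*The slow stages.* We have $L/4\le X\le2L$. So $[k,k+X]$ contains a complete block $i$ and meets no other block congruent to $i$ modulo $32$. At block endpoints, $\Theta$ takes grid values. Hence the displacement (5) equals
$$\omega_i+\big\lfloor\Theta(k+X)-\Theta((i+1)L/8)\big\rfloor-\big\lfloor\Theta(k)-\Theta(iL/8)\big\rfloor.$$
The last two terms do not involve $\omega_i$, which is uniform on the grid both modulo $16$ and modulo $12$. It follows that $u_{\rm in}$, $u_0$ and $z_{\rm out}$ are independent and uniform. Thus the entry bonus, the Stage 2 bonuses and the exit bonus are independent. The laws of the entry and exit bonuses do not depend on $v$.

*Stage 2.* Put $\xi_j=bS_j/N\in[-1/2,1/2]$. The Stage 2 bonuses are determined by their partial sums
$$\big(F(z_0+v\xi_j)-F(z_0)\big)_{j\le L}.$$
This vector is zero if $z_0$ is at distance more than $1$ from $0$, $4$ and $8$ modulo $12$. Otherwise $z_0$ is $y$, $4+y$ or $8+y$ for a grid number $y\in[-1,1]$. By (4), for each such $y$ we obtain
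$$\begin{aligned}&\big(\Lambda(y+v\xi_j)-\Lambda(y)\big)_j&&\text{with probability }\tfrac{1+1}{16L}\quad\text{(the two upward steps)},\\ &\big(\Lambda(-y-v\xi_j)-\Lambda(-y)\big)_j&&\text{with probability }\tfrac{2}{16L}\quad\text{(the downward step)}.\end{aligned}$$
Replacing $(v,y)$ by $(-v,-y)$ exchanges the two lines. So the law of the vector does not depend on $v$. ∎

### C.4 Proof of Theorem 1

Draw $v$ uniformly, and draw the pads and speeds as above. Given regular tokens, Lemma C.3 shows that the learner's output is independent of $v$. With conditional probability at least $1/2$, it then gives the first token $-v$ probability at least $1/2$. By (7), this event has overall probability at least $3/8$. By averaging, it has probability at least $3/8$ for some fixed MDP in the family. That MDP satisfies both assumptions by Lemmas C.1 and C.2.

Under $\pi_v$, the log-odds of $b=v$ against $b=-v$ are
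$$L\log\frac{2e^\gamma+e^{-\gamma}}{2e^{-\gamma}+e^\gamma}=2L\,\mathrm{artanh}\Big(\frac{\tanh\gamma}3\Big)\ge\frac{L\gamma}2=\frac{c_1H\varepsilon L}{24N}.$$
Since $N\le L$, the right side is at least $4\varepsilon$ when $H_0$ is large. By Lemma C.2, the log-odds $\kappa$ under $\pi^*$ differ from those under $\pi_v$ by at most $2\varepsilon$. Therefore
$$\kappa\ge\frac{c_1H\varepsilon L}{48N}\gtrsim\frac{\varepsilon H^{3/2}}{\sqrt{\log(nm)}}.$$

On the event above, (1) and data processing to the first token give
$$\mathrm{Reg}(\hat\pi)\ge\beta\,\mathrm{KL}\Big(\mathrm{Ber}\big(\tfrac12\big)\,\Big\|\,\mathrm{Ber}\big(\tfrac1{1+e^\kappa}\big)\Big)=\beta\log\cosh(\kappa/2)\gtrsim\beta\,\psi(\kappa).$$
Decreasing $c$ if necessary completes the proof. ∎

## D Proofs from Section 4

**Proof of Theorem 2.** Each within-group sample variance lies in $[0,2(H+B)^2]$, so its second moment is at most $2(H+B)^2$ times its mean. By Bernstein's inequality and a union bound, with probability at least $1-\zeta$,
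$$\mathcal E_{\mu,\rm VM}(\pi)\le2\,\mathcal E_{D,\rm VM}(\pi)+O\big((H+B)^2\iota/n\big)\qquad\text{for all }\pi\in\Pi.$$

By (1) and Assumption 2, $|R^*_{\bar\pi,\beta}-V^*(s_1)|\le\beta H\varepsilon$. Hence
$$\mathcal E_{D,\rm VM}(\hat\pi)\le\mathcal E_{D,\rm VM}(\bar\pi)\le2(\beta H\varepsilon)^2,\qquad\mathcal E_{\mu,\rm VM}(\bar\pi)\le(\beta H\varepsilon)^2.$$
By the triangle inequality, the quantity $\sigma$ of Lemma B.2 for $G=G_{\hat\pi}$ satisfies
$$\sigma\lesssim H\varepsilon+\frac{H+B}\beta\sqrt{\frac\iota n}.$$

Let $K=\mathrm{KL}(\hat\pi\|\bar\pi)$. Equation (3) and Lemma B.2 give $K\le2\sigma\sqrt{CH\min\{2,K\}}$. Therefore
$$K\le\min\big\{\sqrt{8CH}\,\sigma,\ 4CH\sigma^2\big\}\le4\,\psi(\sqrt{CH}\,\sigma).$$
Lemma B.1 finishes the proof, since $H\varepsilon^2\le\psi(\varepsilon H^{3/2})$ and $\psi(kx)\le k^2\psi(x)$ for $k\ge1$. ∎

## E Proofs from Section 5

**Proof of Theorem 3.** By (1), the objective in (2) is at most $2\beta H\varepsilon$ at $\bar\pi$, and hence also at $\hat\pi$. So
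$$|G_{\hat\pi}(\tau^{i1})-G_{\hat\pi}(\tau^{i2})|\le4H\varepsilon\qquad\text{for all }i.$$

For $\pi\in\Pi$, let $p(\pi)$ be the probability that two rollouts from $\mu$ with a common prompt have $|G_\pi(\tau)-G_\pi(\tau')|>4H\varepsilon$. If $p(\pi)>\iota/n$, then all $n$ observed pairs avoid this event with probability at most $e^{-\iota}=\zeta/|\Pi|$. Thus $p(\hat\pi)\le\iota/n$ with probability at least $1-\zeta$.

Set $\alpha=\sqrt{t/H}/(2C)$, which is at most $1/2$ because $C\ge1$. Apply Lemma B.3 to $\hat\pi$ and $\bar\pi$ to obtain $\hat\nu$ and $\bar\nu$. Draw a prompt, and then draw $\tau\sim\hat\nu$ and $\tau'\sim\bar\nu$ independently. Relative to two rollouts from $\mu$, this pair has a density with second moment at most $e^{2\alpha^2C^2H}=e^{t/2}$. By Cauchy–Schwarz,
$$\Pr\big(|G_{\hat\pi}(\tau)-G_{\hat\pi}(\tau')|>4H\varepsilon\big)\le e^{t/4}\sqrt{\iota/n}\le(\iota/n)^{1/4}.$$

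The function $G_{\hat\pi}$ is additive and bounded by $2B/\beta$. Using (3),
$$\alpha\,\mathrm{KL}(\hat\pi\|\bar\pi)\le\alpha\big(\mathbb E_{\hat\pi}G_{\hat\pi}-\mathbb E_{\bar\pi}G_{\hat\pi}\big)=\mathbb E_{\hat\nu}G_{\hat\pi}-\mathbb E_{\bar\nu}G_{\hat\pi}\le4H\varepsilon+\frac{4B}\beta\Big(\frac\iota n\Big)^{1/4}.$$
Divide by $\alpha$ and apply Lemma B.1. The term $3\beta H\varepsilon^2$ is absorbed because $\varepsilon\le1$ and $t\le H$. ∎

**Proof of Corollary 4.** Suppose $\log(nm)<c'H^3\varepsilon^2$. For small $c'$, we have $nm\le e^{cH}$, and the argument of $\psi$ in Theorem 1 exceeds $1/\sqrt{c'}$. The regret then exceeds $1$ with probability at least $3/8>1/3$. This proves the lower bound. The last claim of the corollary follows because $n^*$ is nondecreasing in $\varepsilon$.

For the upper bound, fix a large absolute constant $A$. Apply Theorem 3 with $m=2$, $\zeta=1/3$ and
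$$n=\big\lceil\iota\max\{AH^6,\ \exp(AH^3\varepsilon^2)\}\big\rceil.$$
If $\varepsilon\le1/(\sqrt A\,H)$, then $t\ge\max\{1,AH^3\varepsilon^2\}$. The regret is therefore $O(A^{-1/2}+A^{-1/4})$, which is at most $1$ for large $A$. Since $\iota\le H+\log3$, taking $c'\le1/A$ gives the stated bound. ∎
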